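# ON THE TRUNCATION LEVEL OF ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression estimators built from trigonometric or Legendre polynomials of degree $m_n\to\infty$ in each of $d$ variables, and truncated at a level $B_n\to\infty$, are considered for a random design with unknown density. Let $N_n$ be the number of fitted coefficients. It is shown that the estimators are consistent for every density if and only if $\min\{m_n/\ln n,\ N_nB_n^2/n\}\to0$, and for every almost everywhere positive density if and only if this minimum is bounded. In both cases the conditions for weak and strong consistency coincide. In particular, truncation can be omitted exactly when $m_n=o(\ln n)$, respectively $m_n=O(\ln n)$. For $d=1$ and densities positive on more than a given fraction of the interval, the critical value of $m_n/\ln n$ is found explicitly.

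2020 *Mathematics Subject Classification*: 62G08, 62G20, 41A17.

*Key words and phrases*: series estimator, truncation, universal consistency, Remez inequality, leverage.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. copies of a pair $(X,Y)$ with $EY^2<\infty$, where $X$ takes values in a cube $Q\subset\mathbb R^d$, and that $f(x)=E(Y\mid X=x)$ is to be estimated. This includes the model $Y_i=f(X_i)+\eta_i$ with bounded $f$ and centred errors of finite variance, independent of the design. We write $|E|$ for the Lebesgue measure of $E\subset Q$, normalized so that $|Q|=1$. Unless stated otherwise, the distribution $\mu$ of $X$ has a density $\varrho$ with respect to this measure.

Two orthogonal systems are treated together: the Legendre system on $Q=[-1,1]^d$ and the trigonometric system on $Q=[0,2\pi]^d$. Let $F_m$ be the space of algebraic, respectively trigonometric, polynomials of degree at most $m$ in each variable. Its dimension is $(m+1)^d$, respectively $(2m+1)^d$. We fix degrees $m=m_n\to\infty$ with $N=N_n=\dim F_{m_n}\le n$, and levels $B_n\in(0,\infty]$ with $B_n\to\infty$.

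The construction of the estimator begins with the least squares fit
$$\widehat f_n=\arg\min_{g\in F_m}\sum_{i=1}^n(Y_i-g(X_i))^2 .$$
If zero sets of nonzero polynomials are $\mu$-null, then each new design point almost surely raises the rank of the design matrix until it reaches $N$, so $\widehat f_n$ is unique. The fit is then truncated:
$$\bar f_n=[\widehat f_n]_{B_n},\qquad\text{where }[y]_B=\max\{-B,\min\{y,B\}\}.$$
The choice $B_n=\infty$ means that this step is omitted. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. We call the estimator weakly (strongly) consistent if the *generalization error* $\|\bar f_n-f\|_\mu^2$ tends to zero in probability (almost surely).

Popiński [9] used truncation to dispense with the assumption that $\varrho$ is bounded away from zero. For bounded $Y$ and an arbitrary density he proved strong consistency when $N_nB_n^4\ln n/n\to0$ and $B_n^4/n^{1-\delta}\to0$ for some $\delta>0$. Sufficient conditions of this type, derived from covering numbers, also appear in [4]–[6].

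Mourtada, Vaškevičius and Zhivotovskiy [8] bounded the expected excess risk over the best element of the linear space by $8B_n^2N_n/(n+1)$, for any design, provided that $E(Y^2\mid X)\le B_n^2$. Hence $N_nB_n^2/n\to0$ suffices for weak consistency when $E(Y^2\mid X)$ is bounded. They also showed that their bound does not hold with high probability.

The untruncated fit is known to be stable when $n$ is large compared with $\sup_{g\in F_m}\|g\|_\infty^2/\|g\|_\mu^2$ (see [2], [3]). It admits no nontrivial risk bound that is uniform in the design (see [11] and [8, Section 2]). However, lower bounds of the latter kind allow the distribution to change with $n$, so they do not decide consistency.

In the present work we ask when the truncation step is actually needed, and how high the level may be. We prove that the estimator is consistent for all densities if and only if
$$\min\Big\{\frac{m_n}{\ln n},\ \frac{N_nB_n^2}{n}\Big\}\to0, \tag{1}$$
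and for all almost everywhere positive densities if and only if
$$\min\Big\{\frac{m_n}{\ln n},\ \frac{N_nB_n^2}{n}\Big\}=O(1). \tag{2}$$

For $d=1$ we also settle the intermediate cases. For $0\le\lambda<1$ let $\mathcal D_\lambda$ be the class of densities with $|\{\varrho>0\}|>\lambda$. Put $c_0=0$, and for $0<\lambda<1$ put $c_\lambda=1/(2\gamma_1(\lambda))$, where
$$\gamma_1(\lambda)=\begin{cases}\operatorname{arcosh}(2/\lambda-1)&\text{in the algebraic case,}\\ 2\ln\cot(\pi\lambda/4)&\text{in the trigonometric case.}\end{cases}$$
Then consistency for all densities in $\mathcal D_\lambda$ is equivalent to
$$\min\Big\{\Big(\frac{m_n}{\ln n}-c_\lambda\Big)^+,\ \frac{N_nB_n^2}{n}\Big\}\to0. \tag{3}$$
For example, $c_{1/2}=1/(4\ln(1+\sqrt2))\approx0.284$ for both systems. Statements about $\mathcal D_\lambda$ and (3) will always refer to two cases: $\lambda=0$ with arbitrary $d$, where (3) is (1), and $0<\lambda<1$ with $d=1$.

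Section 2 contains the inequalities we need. The main one, Lemma 2.4, shows for an arbitrary $N$-dimensional space that the empirical norm dominates the $L^2(\mu)$ norm outside a single set of measure $O(N/n)$, with no logarithmic factor. Section 3 proves that the above conditions imply strong consistency. Section 4 proves that they are necessary for weak consistency.

## 2. Some inequalities for polynomials and random samples

We write $\|g\|_n^2=n^{-1}\sum_{i=1}^ng(X_i)^2$ and $n'=\lfloor n/2\rfloor$, and assume $n\ge2$. The Chebyshev polynomial of degree $m$ is denoted by $T_m$.

**Lemma 2.1** (Remez [10]; Tikhonov and Yuditskii [13, Theorem 1.1]). *Let $d=1$, $0<\lambda<1$, $g\in F_m$ and $|\{|g|\le1\}|\ge\lambda$. Then $\|g\|_\infty\le T_m(2/\lambda-1)$ in the algebraic case, and $\|g\|_\infty\le T_{2m}(1/\sin(\pi\lambda/2))$ in the trigonometric case.*

Both bounds are at most $e^{\gamma_1(\lambda)m}$. It follows that in every dimension
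$$\|g\|_\infty\le e^{\gamma_d(\lambda)m}\sup_E|g|\qquad\text{for } g\in F_m,\ |E|\ge\lambda, \tag{4}$$
where $0<\gamma_d(\lambda)<\infty$ and $\gamma_d(\lambda)\to0$ as $\lambda\to1$. Indeed, put $\lambda'=1-\sqrt{1-\lambda}$. By Markov's inequality, the points $(x_2,\dots,x_d)$ over which the section of $E$ has measure at least $\lambda'$ form a set of measure at least $\lambda'$. So one can take $\gamma_d(\lambda)=\gamma_1(\lambda')+\gamma_{d-1}(\lambda')$.

The next lemma combines (4) with the argument of Cohen, Davenport and Leviatan [3].

**Lemma 2.2.** *Let $|\{\varrho>0\}|>\lambda>0$ and $0<c<1/(2\gamma_d(\lambda))$. Then almost surely, for all large $n$, we have $\|g\|_\mu^2\le2\|g\|_n^2$ for all $g\in F_{\lfloor c\ln n\rfloor}$.*

*Proof.* Choose $\tau>0$ with $|\{\varrho\ge\tau\}|\ge\lambda+\tau$. If $\|g\|_\mu=1$, then $|\{\varrho\ge\tau,\ |g|>1/\tau\}|\le\tau$, so (4) gives
$$\|g\|_\infty^2\le K:=\tau^{-2}n^{2c\gamma_d(\lambda)}.$$
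Hence the vector $e(x)$ formed by an $L^2(\mu)$-orthonormal basis of $F_{\lfloor c\ln n\rfloor}$ satisfies $|e(x)|^2\le K$. By the matrix Chernoff inequality [14, Theorem 1.1], the smallest eigenvalue of $n^{-1}\sum_i e(X_i)e(X_i)^T$ is below $1/2$ with probability at most $e^{-n/(8K)}\dim F_{\lfloor c\ln n\rfloor}$. These probabilities are summable. ■

The use of a forward and a reverse martingale in the following lemma is taken from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

**Lemma 2.3.** *For $n'\le t\le n$ let $\varphi_t,\chi_t:Q\to[0,1]$ be functions depending measurably and symmetrically on $X_1,\dots,X_t$. Suppose that $\varphi_{t-1}(X_t)\le\chi_t(X_t)$ for $n'<t\le n$. Then for $u>0$, with probability at least $1-2e^{-u}$,*
$$\sum_{t=n'}^{n-1}\int\varphi_t\,d\mu\le4\sum_{t=n'+1}^n\frac1t\sum_{i=1}^t\chi_t(X_i)+4u .$$

*Proof.* If $0\le\xi\le1$, then $Ee^{-\xi}\le e^{-E\xi/2}$ and $Ee^{\xi}\le e^{2E\xi}$. The first bound, applied conditionally on $X_1,\dots,X_{t-1}$, gives
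$$E\exp\sum_{t=n'+1}^n\Big(\frac12\int\varphi_{t-1}\,d\mu-\varphi_{t-1}(X_t)\Big)\le1 .$$
Let $\mathcal G_t$ be generated by the empirical measure of $X_1,\dots,X_t$ and by $X_{t+1},\dots,X_n$. These $\sigma$-fields decrease in $t$. The variable $\chi_t(X_t)$ is $\mathcal G_{t-1}$-measurable, and its conditional mean given $\mathcal G_t$ is $\bar\chi_t=t^{-1}\sum_{i\le t}\chi_t(X_i)$. So the second bound gives
$$E\exp\sum_{t=n'+1}^n(\chi_t(X_t)-2\bar\chi_t)\le1.$$
By Markov's inequality each of the two exponents exceeds $u$ with probability at most $e^{-u}$. Adding them proves the lemma. ■

For an $N$-dimensional space $F$ of functions and $i\le t$, define the *leverages*
$$h_{ti}=\sup\Big\{g(X_i)^2:\ g\in F,\ \sum_{k\le t}g(X_k)^2\le1\Big\}.$$
They are the diagonal entries of an orthogonal projection in $\mathbb R^t$ of rank at most $N$. Thus $\sum_ih_{ti}\le N$, and
$$L_n:=\max_{n'<t\le n}\#\{i\le t:\ h_{ti}>1/4\}\le4N .$$

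**Lemma 2.4.** *Let $\mu$ be any probability measure, $F$ any $N$-dimensional space of bounded Borel functions, $0<a\le1/16$ and $u>0$. Outside an event of probability at most $4e^{-u}$ there is a Borel set $\Omega$, depending on the sample, such that*
$$\mu(Q\setminus\Omega)\le C_0\,\frac{L_n+aN+u}{n},\qquad \int_\Omega g^2\,d\mu\le\frac8a\,\|g\|_n^2\quad\text{for all }g\in F,$$
*where $C_0=1280$.*

*Proof.* Let $e(x)\in\mathbb R^N$ be the vector formed by a basis of $F$. Fix $\kappa>0$ and put
$$S_t=\kappa I+\sum_{i\le t}e(X_i)e(X_i)^T,\qquad\psi(y)=\frac y{1+y}.$$
On positive definite matrices consider the function
$$M\mapsto\ln\det M+an\int\psi(e^TMe)\,d\mu-\operatorname{Tr}(S_tM).$$
(Related matrix problems define the M-estimators of scatter [7].) This function is strictly concave, and it tends to $-\infty$ when an eigenvalue of $M$ tends to $0$ or $\infty$. So it has a unique maximizer $M_t$, which depends continuously on $S_t$. Write
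$$\ell_t=e^TM_te,\qquad z_t=\int\psi(\ell_t)\,d\mu,\qquad A_t=\int\psi'(\ell_t)\,ee^T\,d\mu .$$
The gradient vanishes at $M_t$, that is,
$$M_t^{-1}+anA_t=S_t. \tag{5}$$

We first show that one more observation cannot decrease $\ell$ too much:
$$\ell_t(X_t)\ge\psi(\ell_{t-1}(X_t)). \tag{6}$$
We may assume $e(X_t)\ne0$. Put $y=\ell_{t-1}(X_t)$ and $y'=\ell_t(X_t)$. Subtract (5) for $t-1$ from (5) for $t$, multiply by $M_{t-1}-M_t$ and take the trace. Since $\psi'$ decreases,
$$\operatorname{Tr}\big((A_t-A_{t-1})(M_{t-1}-M_t)\big)=\int(\psi'(\ell_t)-\psi'(\ell_{t-1}))(\ell_{t-1}-\ell_t)\,d\mu\ge0 .$$
Therefore the eigenvalues $\sigma_k>0$ of $M_t^{-1}M_{t-1}$ satisfy
$$\sum_k(\sigma_k+\sigma_k^{-1}-2)\le y-y' .$$
All terms of the sum are nonnegative, so $y\ge y'$. The largest $\sigma_k$ is at least $y/y'$, and hence $(y-y')^2/(yy')\le y-y'$. This gives $y-y'\le yy'$, which is (6).

Next, (5) shows that $M_t-S_t^{-1}$ is positive semidefinite and that
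$$\operatorname{Tr}\big(S_t(M_t-S_t^{-1})\big)=an\int\ell_t\psi'(\ell_t)\,d\mu\le anz_t .$$
Put $b_{ti}=e(X_i)^T(M_t-S_t^{-1})e(X_i)$. Since $e(X_i)^TS_t^{-1}e(X_i)\le h_{ti}$, we get
$$\ell_t(X_i)\le h_{ti}+b_{ti},\qquad b_{ti}\ge0,\qquad\sum_{i\le t}b_{ti}\le anz_t. \tag{7}$$

We now apply Lemma 2.3 twice, using $\sum_{t=n'+1}^n1/t\le1$ and $n/t\le2$ for $t>n'$. In both applications its hypothesis follows from (6).

First take $\varphi_t=\psi(\ell_t)$ and $\chi_t=\min\{1,\ell_t\}$. By (7), $\sum_i\chi_t(X_i)\le N+anz_t$. So $Z=\sum_{t=n'}^{n-1}z_t$ satisfies
$$Z\le4N+8a(Z+1)+4u .$$
As $8a\le1/2$, this yields $Z+1\le10N+8u$.

Then take for $\varphi_t$ and $\chi_t$ the indicators of $\{\ell_t>1\}$ and $\{\ell_t>1/2\}$. By (7), $\sum_i\chi_t(X_i)\le L_n+4anz_t$, so
$$\sum_{t=n'}^{n-1}\mu\{\ell_t>1\}\le4L_n+32a(Z+1)+4u\le320(L_n+aN+u).$$
Consequently, with probability at least $1-4e^{-u}$, one of the sets $\{\ell_t\le1\}$, call it $\Omega_\kappa$, has complement of measure at most $640(L_n+aN+u)/n$. On this set $\psi'(\ell_t)\ge1/4$. So for $g=\langle v,e\rangle$, $v\in\mathbb R^N$, equation (5) gives
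$$\frac{an}4\int_{\Omega_\kappa}g^2\,d\mu\le v^TS_tv\le\kappa|v|^2+n\|g\|_n^2 .$$

It remains to remove $\kappa$. By Fatou's lemma, outside an event of probability at most $4e^{-u}$ such sets exist for infinitely many $\kappa\in\{1,1/2,1/3,\dots\}$. A subsequence of their indicators converges weakly in $L^2(\mu)$ to a function $0\le w\le1$. It satisfies $\int(1-w)\,d\mu\le640(L_n+aN+u)/n$ and $\int g^2w\,d\mu\le(4/a)\|g\|_n^2$ for all $g\in F$. Take $\Omega=\{w\ge1/2\}$. ■

For positive densities the bound $L_n\le4N$ can be improved.

**Lemma 2.5.** *Let $F=F_{m_n}$. If $\varrho>0$ almost everywhere and $N_n/n\to0$, then $L_n/N_n\to0$ almost surely.*

*Proof.* In the algebraic case pass to $[0,\pi]^d$ by the cosine substitution in each variable. This preserves the leverages and the positivity of the density. In both cases we then deal with trigonometric polynomials on a cube of side at most $2\pi$. Let $\|\cdot\|$ be the $L^2$ norm for normalized Lebesgue measure on this cube. The standard orthonormal basis satisfies $|e(x)|^2\le2^dN$, and Parseval's identity gives $\|\partial^\alpha g\|\le m^{|\alpha|}\|g\|$.

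Divide the cube into $J=(16dm)^d\le(16d)^dN$ equal cubic cells, and take any point $\xi_j$ in the $j$th cell. Expanding $g(\xi_j)$ in a Taylor series about a variable point of the cell, we see that the step function with values $g(\xi_j)$ differs from $g$ in norm by at most
$$\sum_{\alpha\ne0}\Big(\frac{\pi}{8dm}\Big)^{|\alpha|}\frac{\|\partial^\alpha g\|}{\alpha!}\le(e^{\pi/8}-1)\|g\|\le\frac{\|g\|}2 .$$
This gives the Marcinkiewicz–Zygmund type inequality
$$\frac1J\sum_{j=1}^Jg(\xi_j)^2\ge\frac{\|g\|^2}4. \tag{8}$$

Given $\varepsilon>0$, choose $b>0$ such that $\mu(U)\le4b$ implies $|U|\le\varepsilon$. Call a cell *poor* if it contains fewer than $bn/J$ of the points $X_1,\dots,X_{n'}$. Among these points the union of the poor cells has relative frequency at most $3b$. By Hoeffding's inequality, the probability that the $\mu$-measure of some union of cells exceeds its relative frequency by more than $b$ is at most $2^Je^{-2n'b^2}$. This is summable because $J=o(n)$. So almost surely, for large $n$, there are at most $\varepsilon J$ poor cells.

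Suppose that $g$ vanishes at the centres of the poor cells. Apply (8) with these centres and, in every other cell, with the point among $X_1,\dots,X_{n'}$ in that cell at which $|g|$ is least. We obtain
$$\sum_{i\le n'}g(X_i)^2\ge bn\|g\|^2/4.$$
Thus for $t>n'$ the matrix $\sum_{i\le t}e(X_i)e(X_i)^T$ has at most $\varepsilon J$ eigenvalues below $bn/4$.

In terms of its positive eigenvalues $\sigma_k$ and orthonormal eigenvectors $v_k$, we have $h_{ti}=\sum_k\langle e(X_i),v_k\rangle^2/\sigma_k$. Let $H=\{i\le t:h_{ti}>1/4\}$. Each small eigenvalue contributes at most $1$ to $\sum_{i\in H}h_{ti}$, so
$$\frac{\#H}4\le\sum_{i\in H}h_{ti}\le\varepsilon J+\frac{2^{d+2}N}{bn}\,\#H .$$
For large $n$ it follows that $L_n\le8\varepsilon(16d)^dN$, and $\varepsilon$ is arbitrary. ■

## 3. Almost sure convergence of the generalization error

Each of the conditions (1)–(3) implies $N_n/n\to0$, because $B_n\to\infty$. We first reduce consistency to a property of the design, using the customary truncation of the responses (cf. [4, Chapter 10]). We adopt the convention $\infty\cdot0=0$.

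**Lemma 3.1.** *Let $N_n/n\to0$. Suppose that for every $\varepsilon>0$ there is a constant $K$ such that almost surely, for all large $n$, some Borel set $\Omega_n$ satisfies*
$$B_n^2\,\mu(Q\setminus\Omega_n)\le\varepsilon,\qquad\int_{\Omega_n}g^2\,d\mu\le K\|g\|_n^2\quad\text{for all }g\in F_{m_n}.$$
*Then $\bar f_n$ is strongly consistent.*

*Proof.* Fix $\varepsilon$, the corresponding $K$, and $\delta>0$. Choose a polynomial $p$ with $\|f-p\|_\mu<\delta$. Write
$$Y-p(X)=\xi+\zeta,\qquad \xi=[Y]_R-E([Y]_R\mid X),$$
with $R$ so large that $E\zeta^2<\delta^2$. For large $n$ we have $p\in F_m$ and $\|p\|_\infty\le B_n$. The values of $\widehat f_n-p$ at the design points then form the vector $\Pi(\xi_i)_{i\le n}+\Pi(\zeta_i)_{i\le n}$, where $\Pi$ is an orthogonal projection of rank at most $N$ determined by the design.

By the strong law of large numbers, the second summand eventually has length at most $\delta\sqrt n$. The unit sphere in the range of $\Pi$ has a $1/2$-net of at most $5^N$ points. So Hoeffding's inequality, applied conditionally on the design, shows that the first summand is longer than $\delta\sqrt n$ with probability at most $5^N\exp(-n\delta^2/(8R^2))$. This is summable, and hence $\limsup_n\|\widehat f_n-p\|_n\le2\delta$ almost surely.

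Since $|\bar f_n-p|\le\min\{|\widehat f_n-p|,2B_n\}$, we obtain
$$\limsup_n\|\bar f_n-f\|_\mu\le\delta+(4K\delta^2+4\varepsilon)^{1/2}\quad\text{a.s.}$$
Let first $\delta\to0$ and then $\varepsilon\to0$. ■

**Theorem 3.1.** *If (3) holds, then $\bar f_n$ is strongly consistent whenever $\varrho\in\mathcal D_\lambda$ and $EY^2<\infty$. In particular, (1) implies strong consistency for every density.*

*Proof.* Choose $\lambda'$ with $\lambda<\lambda'<|\{\varrho>0\}|$, and then $c$ with $c_\lambda<c<1/(2\gamma_d(\lambda'))$. This is possible because $c_0=0$ and $\gamma_1$ is strictly decreasing. For those $n$ with $m_n\le c\ln n$, Lemma 2.2 allows us to take $\Omega_n=Q$.

Along the remaining $n$, condition (3) gives $N_nB_n^2/n\to0$, and also $\ln n\le N_n/c$. Apply Lemma 2.4 with $a=1/16$ and $u=2\ln n$. By the Borel–Cantelli lemma, almost surely for all large such $n$ we get sets $\Omega_n$ with $K=128$ and
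$$B_n^2\,\mu(Q\setminus\Omega_n)\le C_0\Big(5+\frac2c\Big)\frac{N_nB_n^2}n\to0 .$$
Now use Lemma 3.1. ■

For positive densities neither ratio has to tend to zero.

**Theorem 3.2.** *If (2) holds, then $\bar f_n$ is strongly consistent whenever $\varrho>0$ almost everywhere and $EY^2<\infty$.*

*Proof.* Let $A$ bound the minimum in (2). Fix $0<a\le1/16$ and put $c=\max\{A,1/a\}$. Since $\gamma_d(\lambda)\to0$ as $\lambda\to1$, Lemma 2.2 applies with this $c$. So we take $\Omega_n=Q$ when $m_n\le c\ln n$.

For the other $n$ we have $N_nB_n^2/n\le A$ and $\ln n\le aN_n$. Lemma 2.4 with $u=2\ln n$ and Lemma 2.5 give, almost surely for all large such $n$, sets $\Omega_n$ with $K=8/a$ and
$$B_n^2\,\mu(Q\setminus\Omega_n)\le C_0A\,(L_n/N_n+3a)\le4C_0Aa .$$
Since $a$ can be arbitrarily small, Lemma 3.1 applies. ■

## 4. Failure of convergence of the generalization error

Each example in this section is a single distribution of $(X,Y)$, which depends on the sequences $(m_n)$ and $(B_n)$ but not on $n$. Put $k_n=1+\lfloor n/B_n^2\rfloor$. Then
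$$k_n/n\to0,\qquad k_n\min\{B_n^2,n\}\ge n. \tag{9}$$
Thus consistency fails if $|\widehat f_n|\ge\sqrt n$ on a set whose measure is of order $k_n/n$. To produce such sets we use the elementary implication
$$0\le Z\le z,\quad EZ\ge\beta z\quad\Longrightarrow\quad P\{Z\ge\beta z/2\}\ge\beta/2. \tag{10}$$

**Lemma 4.1.** *Let zero sets of nonzero polynomials be $\mu$-null, and let $\delta>0$ and $4\le n_1<n_2<\cdots$. Suppose that for each $j$, with $n=n_j$, there are an integer $r_j\ge\delta k_n$, polynomials $g_{j1},\dots,g_{jr_j}\in F_{m_n}$ and disjoint Borel sets $C_{j1},\dots,C_{jr_j}$ such that*
$$\mu(C_{ji})\ge\frac1n,\qquad|g_{ji}|\ge\sqrt n\ \text{ on }C_{ji},\qquad\mu\{|g_{ji}|>\delta_j\}\le\frac2n, \tag{11}$$
*where $\delta_j=2^{-j}/r_j$. Then for every error distribution in the model $Y=f(X)+\eta$, including $\eta=0$, there is a continuous $f$ with $|f|\le1$ for which $\bar f_n$ is not weakly consistent.*

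*Proof.* Take independent symmetric signs $\varepsilon_{ji}$, independent of the design and the errors, and put
$$f=\sum_{j\ge1}\sum_{i\le r_j}\varepsilon_{ji}\,[g_{ji}]_{\delta_j}.$$
The series converges uniformly and $|f|\le1$.

Let $n=n_j$ and fix $i$. With probability at least $(1-2/n)^n\ge1/16$ we have $|g_{ji}|\le\delta_j$ at all design points. On this event the corresponding term of $f$ coincides on the sample with a member of $F_m$, so reversing $\varepsilon_{ji}$ changes $\widehat f_n$ by $\pm2g_{ji}$. Hence
$$P\{|\widehat f_n(x)|\ge\sqrt n\}\ge1/32\qquad\text{for every }x\in C_{ji}.$$
By (10), with probability at least $1/64$ we have $|\widehat f_n|\ge\sqrt n$ on a subset of $\bigcup_iC_{ji}$ of measure at least $r_j/(64n)$. For large $j$ we have $|\bar f_n-f|\ge\frac12\min\{B_n,\sqrt n\}$ there. So (9) gives
$$P\{\|\bar f_n-f\|_\mu^2\ge\delta/256\}\ge1/64 .$$
If the estimator were weakly consistent for every choice of signs, this probability would tend to zero by dominated convergence. ■

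To obtain (11) for infinitely many $n$, we must enlarge the support repeatedly without slowing the growth of polynomials outside it. A similar mechanism produces measures whose orthogonal polynomials have irregular asymptotics (see [12]).

**Definition 4.1.** Let $\gamma>0$ and $0<v<1$. A compact set $K\subset Q$ is *$(\gamma,v)$-thin* if there are $s\ge1$ and $q\in F_s$ such that $|q|<1$ on $K$ and $|\{|q|>e^{\gamma s}\}|>v$.

**Lemma 4.2.** (i) *If $K$ is $(\gamma,v)$-thin and $Z$ is finite, then $K\cup Z$ has a $(\gamma,v)$-thin neighbourhood in $Q$.*

(ii) *Let $\lambda=0$ and $\gamma>0$, or let $d=1$, $0<\lambda<1$ and $0<\gamma<\gamma_1(\lambda)$. Then for some $v$ there is a $(\gamma,v)$-thin cube $K_0$ with $|K_0|>\lambda$.*

*Proof.* (i) Take a nonzero polynomial $p\in F_r$, for some $r$, which vanishes on $Z$ and has $\|p\|_\infty\le1$. For every $k\ge1$ we have $|pq^k|<1$ on $K\cup Z$, and so on a compact neighbourhood of this set. If $p(x)\ne0$ and $|q(x)|>e^{\gamma s}$, then $|p(x)q(x)^k|>e^{\gamma(r+ks)}$ for all large $k$. Hence, for large $k$, this inequality holds on a set of measure greater than $v$.

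(ii) The empty set is thin, as a large constant $q$ shows. So the case $\lambda=0$ follows from (i). Otherwise choose $\lambda'>\lambda$ with $\gamma_1(\lambda')>\gamma$ and take, in the two cases respectively,
$$K_0=[-1,2\lambda'-1],\qquad q(x)=\tfrac12T_s\big((x+1)/\lambda'-1\big),$$
$$K_0=[\pi-\pi\lambda',\pi+\pi\lambda'],\qquad q(x)=\tfrac12T_{2s}\big(\cos(x/2)/\sin(\pi\lambda'/2)\big).$$
Then $q\in F_s$ and $|q|<1$ on $K_0$. For large $s$ we have $\|q\|_\infty\ge\frac14e^{\gamma_1(\lambda')s}>e^{\gamma s}$, so a small $v$ will do. ■

Starting from $K_0$ and applying (i) to one point at a time, we obtain nondegenerate closed cubes $G_j$, thin sets $K_j=K_{j-1}\cup G_j$ and polynomials $q_j\in F_{s_j}$ such that
$$|q_j|<1\ \text{ on }K_{j-1},\qquad|q_j|\ge e^{\gamma s_j}\ \text{ on }G_j,\qquad j=1,2,\dots \tag{12}$$

**Theorem 4.1.** *If (3) fails, then there is $\varrho\in\mathcal D_\lambda$ for which the conclusion of Lemma 4.1 holds. If moreover $B_n=\infty$ for all $n$, then $\varrho$ can be chosen of class $C^\infty$ with $\lambda\sup\varrho<1$.*

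*Proof.* There are $c>c_\lambda$ and an infinite set $\mathcal N$ of indices along which $m_n\ge c\ln n$ and $N_nB_n^2/n$ is bounded away from zero. The latter gives $k_n=O(N_n)$ along $\mathcal N$. Choose $\gamma>1/(2c)$ admissible in Lemma 4.2(ii), with the corresponding $v$ and $K_0$. Fix $0<\varepsilon<1$ such that
$$\gamma':=(1-\varepsilon)\gamma-\varepsilon\gamma_d(v)>1/(2c).$$

Put $n_0=4$. Suppose that $n_{j-1}$ and a $(\gamma,v)$-thin set $K_{j-1}$ have been constructed, and let $q\in F_s$ be as in Definition 4.1. For a large $n=n_j\in\mathcal N$ put
$$\nu=\lfloor\varepsilon m\rfloor,\qquad r_j=\min\{k_n,\dim F_\nu\}.$$
Since $\dim F_\nu\ge(\varepsilon/3)^dN$, we have $r_j\ge\delta k_n$ with $\delta>0$ independent of $j$. By (9) we may require $n_j>n_{j-1}$ and
$$r_j/n_j\le2^{-j}/n_{j-1}. \tag{13}$$

In the compact set $G=\{|q|\ge e^{\gamma s}\}$ take Fekete points for $F_\nu$, that is, $\dim F_\nu$ points maximizing the modulus of the interpolation determinant. The maximum is positive because $|G|>v$. By Cramer's rule the Lagrange polynomials $l_i\in F_\nu$ of these points satisfy $|l_i|\le1$ on $G$. So $\|l_i\|_\infty\le e^{\gamma_d(v)\nu}$ by (4). Keep $r_j$ of the points, say $x_1,\dots,x_{r_j}$, and define
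$$g_{ji}=e^{-\gamma_d(v)\nu}\,l_i\,q^{\lfloor(m-\nu)/s\rfloor}\in F_m .$$
On $K_{j-1}$ these polynomials are exponentially small in $m$, whereas $\delta_j\ge2^{-j}/N$. Therefore, if $n$ is large enough,
$$|g_{ji}|<\delta_j\ \text{ on }K_{j-1},\qquad g_{ji}(x_k)=0\ \text{ for }k\ne i,\qquad|g_{ji}(x_i)|\ge e^{\gamma'm-\gamma s}>\sqrt n .$$
Choose disjoint compact neighbourhoods $C_{ji}$ of the $x_i$ in $Q$ so small that $|g_{ji}|\ge\sqrt n$ on $C_{ji}$ and $|g_{ji}|\le\delta_j$ on $C_{jk}$ for $k\ne i$. By Lemma 4.2(i) we may also assume that $K_j=K_{j-1}\cup\bigcup_iC_{ji}$ is $(\gamma,v)$-thin. This completes the inductive step.

Let $\mu$ spread mass $1/n_j$ uniformly over each $C_{ji}$, and the remaining mass, which is at least $3/4$, uniformly over $K_0$. Its density belongs to $\mathcal D_\lambda$. By (13), the steps after the $j$th carry total mass at most $1/n_j$. So (11) holds and Lemma 4.1 applies.

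If $B_n=\infty$, then $k_n=1$ and we use instead the sets (12), which do not depend on the $n_j$. Take $r_j=1$, $C_{j1}=G_j$ and $g_{j1}=q_j^{\lfloor m/s_j\rfloor}$. Let $\phi_0$ be a smooth density supported in $K_0$ with $\lambda\sup\phi_0<1$, and let $\phi_j$ be a smooth density supported in $G_j$. Put
$$\varrho=\Big(1-\sum_{j\ge1}\frac1{n_j}\Big)\phi_0+\sum_{j\ge1}\frac{\phi_j}{n_j}.$$
If the $n_j\in\mathcal N$ grow fast enough, then (11) holds, the series converges with all its derivatives, and $\lambda\sup\varrho<1$. ■

The next theorem shows that smooth densities suffice for finite levels as well, as soon as $B_n$ is of larger order than $\sqrt{n/N_n}$.

**Theorem 4.2.** *Suppose that $N_nB_n^2/n\to\infty$ and $m_n\ge c\ln n$ along an infinite set $\mathcal N$, for some $c>0$. Let $f=0$ and let the errors be symmetric signs. Then $\bar f_n$ is not weakly consistent for some $C^\infty$ density. If also $m_n/\ln n\to\infty$ along $\mathcal N$, this density can be chosen positive everywhere except at one point.*

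*Proof.* We need compact sets $K_0\subset K_1\subset\cdots$ and smooth densities $\phi_j$ supported in $K_j$. For $j\ge1$ we also need sets $G_j$, polynomials $q_j\in F_{s_j}$ and numbers $\theta_j>0$ such that
$$|q_j|\le1\ \text{ on }K_{j-1},\qquad|q_j|\ge e^{\theta_js_j}\ \text{ on }G_j,\qquad\int_{G_j}\phi_j\ge\frac12,$$
and such that, for each $j$, $\theta_jm_n\ge2\ln n$ for all large $n\in\mathcal N$.

For the first assertion use (12) with $\theta_j=\gamma=2/c$. For the second let $\Delta(x)=d^{-1}\sum_lx_l^2$, respectively $\Delta(x)=(2d)^{-1}\sum_l(1+\cos x_l)$. Then $\Delta\in F_2$ has range $[0,1]$ and vanishes only at the centre of $Q$. With $\tau_j=3^{-j-1}$ take
$$K_j=\{\Delta\ge\tau_j\},\qquad G_j=\{\Delta\le2\tau_j\},\qquad q_j=\frac{1-\Delta}{1-3\tau_j},\qquad \theta_j=\frac12\ln\frac{1-2\tau_j}{1-3\tau_j},$$
and $s_j=2$. Let $\phi_j$ be a smooth function of $\Delta$, positive exactly where $\Delta>\tau_j$, with at least half of its mass in $G_j$.

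In both cases put
$$\varrho=\sum_{j\ge0}w_j\phi_j,\qquad w_j=k_{n_j}/n_j\ \ (j\ge1),\qquad w_0=1-\sum_{j\ge1}w_j.$$
By (9), if the $n_j\in\mathcal N$ grow fast enough, then $w_1\le1/4$, $w_{j+1}\le w_j/2$ for $j\ge1$, and $\varrho$ is smooth.

Let $n=n_j$. Since $\mu(Q\setminus K_{j-1})\le2k_n/n$, with probability at least $1/2$ there are at most $4k_n$ design points outside $K_{j-1}$. Fix such a design and put $\nu=\lceil(4k_n)^{1/d}\rceil$. Along $\mathcal N$ we have $k_n=o(N)$, so $\nu=o(m)$. As $\dim F_\nu>4k_n$, some $l\in F_\nu$ with $\|l\|_\infty=1$ vanishes at all design points outside $K_{j-1}$. The polynomial
$$g=l\,q_j^{\lfloor(m-\nu)/s_j\rfloor}\in F_m$$
then satisfies $\sum_ig(X_i)^2\le n$.

Put $v_j=1/(4\sup\phi_j)$. By (4), the set $E=\{|l|\le\frac12e^{-\gamma_d(v_j)\nu}\}$ has $|E|<v_j$, and so $\mu(G_j\setminus E)\ge w_j/4$. If $n_j$ was chosen large enough, then on $G_j\setminus E$
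$$|g|\ge\tfrac12\exp\big(\theta_j(m-\nu-s_j)-\gamma_d(v_j)\nu\big)\ge2n .$$

Write $\widehat f_n(x)=\sum_ia_i(x)Y_i$, where the weights depend only on the design, and let $V(x)=\sum_ia_i(x)^2$. Least squares reproduces $g$, so the Cauchy–Schwarz inequality gives $g(x)^2\le nV(x)$. Hence $\mu\{V\ge4n\}\ge k_n/(4n)$.

Given the design, $\widehat f_n(x)$ has second moment $V(x)$ and fourth moment at most $3V(x)^2$. By the Paley–Zygmund inequality, $\widehat f_n(x)^2\ge V(x)/4$ with conditional probability at least $1/6$. By (10), with conditional probability at least $1/12$ we have $|\widehat f_n|\ge\sqrt n$ on a set of measure at least $k_n/(48n)$. In view of (9),
$$P\{\|\bar f_{n_j}-f\|_\mu^2\ge1/48\}\ge1/24\qquad\text{for all }j.\quad ■$$

Failure of (2) means that both ratios tend to infinity along a subsequence. So Theorems 3.1, 3.2, 4.1 and 4.2 give the announced characterization.

**Corollary 4.1.** *The following statements are equivalent:*

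(a) *$\bar f_n$ is strongly consistent whenever $\varrho\in\mathcal D_\lambda$ and $EY^2<\infty$;*

(b) *$\bar f_n$ is weakly consistent whenever $\varrho\in\mathcal D_\lambda$, $|Y|\le1$ and $f$ is continuous;*

(c) *condition (3) holds.*

*The same is true with $\mathcal D_\lambda$ replaced by the class of almost everywhere positive densities and (3) replaced by (2).*

Since $\sup\varrho<D$ implies $\varrho\in\mathcal D_{1/D}$, the case $B_n=\infty$ reads as follows.

**Corollary 4.2.** *The untruncated estimator $\widehat f_n$ is consistent, weakly or strongly, for all square integrable responses and*

(a) *all densities, or all $C^\infty$ densities, if and only if $m_n=o(\ln n)$;*

(b) *all almost everywhere positive densities if and only if $m_n=O(\ln n)$;*

(c) *all densities with $\sup\varrho<D$, where $d=1$ and $D>1$, if and only if $\limsup_n m_n/\ln n\le c_{1/D}$.*

Finally, we show that without absolute continuity no growth of the degree is slow enough to replace truncation.

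**Theorem 4.3.** *If $N_nB_n^2/n$ does not tend to zero, then the conclusion of Lemma 4.1 holds for some probability measure $\mu$, not necessarily absolutely continuous, for which $\widehat f_n$ is almost surely unique.*

*Proof.* Along an infinite set $\mathcal N$ we have $k_n=O(N_n)$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,1\}^d$. Put $W_j=\sum_{l\ge j}\tau_l\xi_l$, with numbers $0<\tau_{l+1}\le\tau_l/3$ to be chosen. Then $W_j$ has maximum norm at most $2\tau_j$, and its coordinates are independent and nonatomic.

The measure $\mu$ will give weight $1/n_j$ to the law of $x_{ji}+W_j$, for $j\ge1$ and $i\le r_j$. The remaining weight goes to the law of $x_{01}+W_0$, where $x_{01}$ is the centre of $Q$ and $\tau_0=1/4$. By Fubini's theorem, zero sets of nonzero polynomials are $\mu$-null.

At step $j$ let $Z$ be the finite set of all possible values of $x_{ki}+\sum_{l=k}^{j-1}\tau_l\xi_l$ with $k<j$. Choose $n=n_j\in\mathcal N$, $n_j>n_{j-1}$, so large that $N\ge2\,\#Z$ and that $r_j=\min\{k_n,\lceil N/2\rceil\}$ satisfies (13), again with $n_0=4$. The members of $F_m$ vanishing on $Z$ form a space of dimension at least $r_j$. So there are interior points $x_{j1},\dots,x_{jr_j}$ of $Q$ and polynomials $g_{ji}$ in that space with
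$$g_{ji}(x_{ji})=2\sqrt n,\qquad g_{ji}(x_{jk})=0\quad\text{for }k\ne i.$$

Let $C_{ji}$ be the closed ball of radius $2\tau_j$ about $x_{ji}$ in the maximum norm. Take $\tau_j$ so small that these balls are disjoint and lie in the interior of $Q$, and that each $g_{ji}$ varies by at most $\delta_j$ over distances up to $2\tau_j$. The mass of all earlier steps lies within $2\tau_j$ of $Z$, and the later steps carry mass at most $1/n_j$. Hence (11) holds. ■

## 5. Conclusions

For a design with unknown density, truncation becomes necessary when the degree reaches the order $\ln n$, and from then on the critical level is $\sqrt{n/N_n}$. The need for it does not come from noise or from roughness of the density. By Theorem 4.1, the untruncated fit can fail for exact observations of a continuous function under a $C^\infty$ density. By Theorem 4.2, a single zero of a smooth density can cause failure at degrees of larger order than $\ln n$.

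Omitting the truncation step is therefore costly. Take the uniform design on $[0,2\pi]$, additive errors and $f(x)=|x-\pi|$, whose squared distance from $F_m$ is of order $m^{-3}$. Any degree sequence that makes $\widehat f_n$ consistent for all smooth densities leaves here an error of larger order than $(\ln n)^{-3}$. By [8], the truncated estimator with $m_n$ of order $n^{1/4}$ has expected error $O(B_n^2n^{-3/4})$.

Two questions remain open. We have not determined the analogue of $c_\lambda$ for $d\ge2$ and $0<\lambda<1$. Also, for the class of all bounded densities, Theorems 3.1 and 4.2 identify the critical order of $B_n$, but they do not decide the boundary case in which $N_nB_n^2/n$ has a finite positive limit point and (1) fails.
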